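\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem*{sketch}{Proof sketch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Graceful Degradation Is Exponentially Hard to Learn: The Minimax Cost of Unseen Channels in Edge Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network for edge inference is trained on finitely many channel realizations and deployed on new ones. Existing theory bounds the resulting degradation from above. We determine its minimax value over all tasks with loss in $[0,1]$ and all channels with $d$-bit inputs whose state is known to the receiver. The learner uses $b$ channel blocks and a short reliable header, and competes with the best one-block network. For any number $m$ of training realizations with $d\ll m\le 2^{o(d)}$, the minimax degradation tends to $1/N(b)$, where $N(b)$ is the expected number of uniform random variables needed for their sum to exceed $b$. For one block this is $1/e$. A layered scheme with separate source and channel codes attains the limit. The obstacle is graceful degradation: a pass/fail loss is learnable from $\Theta(d)$ realizations whatever the size of the network, whereas an explicit loss with three values needs $2^{\Omega(d/\log d)}$ realizations of an on--off fading channel.
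\end{abstract}

\section{Introduction}
In edge inference, a device computes features and sends them over a wireless channel to a server, which completes the prediction. Training the two ends jointly has a well-known attraction: the quality of the result follows the quality of the channel, without the cliff of a fixed-rate digital link \cite{deepjscc,survey}. This behavior is called graceful degradation. It has to be learned from a finite collection of channel realizations, however, and the network may overfit them.

He, Yu and Zhu \cite{hyz} call the difference between deployed and training risk the wireless generalization error, and bound it by a PAC-Bayesian argument. With unlimited data and matched channel statistics, their bound is governed by the mutual information between the weights and the training realizations. They regard the degradation as inevitable. An upper bound cannot establish this, and it does not say how many realizations would remove the degradation.

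Related work concerns the transmission of messages. Weinberger \cite{weinberger} learns codebooks and nearest-neighbor decoders from noise samples, with bounds that grow with the number of codewords. Learning over memoryless channels is treated in \cite{bernardo,liu}. For lossy transmission, Liang, Goldsmith and Effros \cite{lge} showed that separation is optimal under an outage criterion but can fail under expected distortion, when the law of the channel state is known. Finite-blocklength limits are given in \cite{kv}, and coding over unknown channels is studied in \cite{mahmood}. To our knowledge, the number of channel realizations needed to train a transmitter for a general task has not been characterized.

We show that this number depends sharply on the loss. A single quality target can be met almost as often as the best network meets it, using a number of realizations linear in the block length. With two targets the number becomes exponential. Between these two sample sizes the worst-case degradation is asymptotically constant, and we compute the constant. Throughout that range, layered separation is minimax optimal.

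The proofs borrow several ideas. The algorithm uses the linear programming form of the meta-converse \cite{ppv,matthews}, which Barman and Fawzi \cite{bf} showed to be nearly achievable with a few bits of slack. The explicit lower bound restricts a polynomial to lines, as in instance hiding \cite{beaver} and streaming interactive proofs \cite{ccmtv}. A link between such local decoding and the failure of uniform convergence appears in \cite{bdg}. The general lower bound uses the collision estimate behind the leftover hash lemma \cite{ill}. For $b=1$, Lemma~\ref{lem:stair} is the minimax-regret pricing theorem of Bergemann and Schlag \cite{bs}.

\section{Problem Formulation}
\subsection{System Model}
A \emph{task} consists of a random input $X$ on a finite set $\cX$, a finite set of answers, and a loss $\ell(x,a)\in[0,1]$. Labels are included by averaging their loss given $X=x$. We call $r=1-\ell$ the \emph{score}. The task is known to the learner. This corresponds to unlimited data and isolates the effect of the channel.

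A \emph{channel family} is a finite set of kernels $W_h(v|u)$ with input $u\in\{0,1\}^d$ and a finite output alphabet. The kernels may have memory and may be nonlinear. The family is known, but the law $P_{ch}$ of the state $h$ is not. The receiver observes $h$ and the transmitter does not.

Let $\cF_{b,s}$ be the set of all maps
\[
f:\cX\to(\{0,1\}^d)^b\times\{0,1\}^s .
\]
The $b$ blocks pass independently through $W_h$ with a common state, and the $s$-bit \emph{header} arrives without error. The reference class $\cF=\cF_{1,0}$ has one block and no header. It contains every transmitter network with $d$ output bits, of any size.

Let $L(f,h)$ be the expected loss of $f$ in state $h$ with the best receiver. That receiver does not depend on $P_{ch}$, so it can be fixed at training time. Logarithms are to base two.

\subsection{Minimax Degradation}
Given i.i.d.\ realizations $h_1,\dots,h_m\sim P_{ch}$, put
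\[
L(f)=\E_{h\sim P_{ch}}L(f,h),\qquad \hat L(f)=\frac1m\sum_{i=1}^mL(f,h_i).
\]
A learning algorithm maps the realizations, possibly at random, to some $\hat f\in\cF_{b,s}$. We consider
\begin{align}
\mathcal E_{b,s}(d,m)&=\sup\,\inf_{\hat f}\,\sup_{P_{ch}}\Big(\E L(\hat f)-\min_{\cF}L\Big),\\
\mathcal D_{b,s}(d,m)&=\sup\,\inf_{\hat f}\,\sup_{P_{ch}}\Big(\E L(\hat f)-\E\min_{\cF}\hat L\Big),
\end{align}
where the outer supremum is over tasks and channel families. The first quantity is the minimax excess risk. The second compares deployment with the best performance seen in training. Since $\E\min\hat L\le\min L$, we have $\mathcal E_{b,s}\le\mathcal D_{b,s}$.

For a given task and state law, we also define
\begin{equation}
\Delta_m=\min_{\cF_{b,s}}L-\E\min_{\cF}\hat L .
\end{equation}
Every empirical risk minimizer over $\cF$ has expected wireless generalization error $\E[L-\hat L]\ge\Delta_m$.

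\section{Main Results}
Let $N(x)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$. Thus $N(x)=0$ for $x<0$, and
\begin{equation}\label{eq:renewal}
N(x)=1+\int_{x-1}^xN(y)\,dy,\qquad x\ge0 .
\end{equation}
Put $\gamma_b=1/N(b)$, so that $\gamma_1=1/e$ and $\gamma_2=1/(e^2-e)$. Complete proofs are in the appendices.

\begin{theorem}\label{thm:main}
Fix an integer $b\ge1$. Let $d\to\infty$ with $m/d\to\infty$, $\log m=o(d)$ and $3b\log d\le s=o(d)$. Then
\[
\lim\mathcal E_{b,s}(d,m)=\lim\mathcal D_{b,s}(d,m)=\frac1{N(b)} .
\]
\end{theorem}

\begin{sketch}
Each block can be trained to reach one score target as often as the reference does. With $b$ blocks, the learner therefore obtains the reference's score rounded down to a staircase with $b$ steps. Conversely, there are tasks on which no transmitter beats such a staircase over fresh states, although some transmitter follows the whole quality profile over the training states. The largest loss caused by the rounding is $1/N(b)$.
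\end{sketch}

To state the ingredients, fix targets $0=\rho_0\le\rho_1\le\dots\le\rho_b\le1$, and let $\lfloor r\rfloor_\rho$ be the largest $\rho_l$ not exceeding $r$. For a random score $R\in[0,1]$,
\begin{equation}\label{eq:stair}
\E\lfloor R\rfloor_\rho=\sum_{l=1}^b(\rho_l-\rho_{l-1})\Pr[R\ge\rho_l].
\end{equation}
Write $G_b(R)=\sup_\rho\E\lfloor R\rfloor_\rho$ and $\Gamma_b(R)=\E R-G_b(R)$.

\begin{lemma}\label{lem:stair}
Let $\xi$ be uniform on $[0,1)$ and let $\rho_l=\gamma_bN(\xi+l-1)$. Then $\E_\xi\lfloor r\rfloor_\rho\ge r-\gamma_b$ for all $r\in[0,1]$. Moreover, the supremum of $\Gamma_b(R)$ over positive $R$ with finitely many values equals $\gamma_b$.
\end{lemma}

The upper bound does not depend on the size of the task, of the network, of the output alphabet or of the state space.

\begin{theorem}\label{thm:upper}
Let $t\ge1$ be an integer and let $s\ge b(t+1+\lceil\log(d+t+2)\rceil)$. For every task, channel family and state law, the algorithm of Section~\ref{sec:alg} satisfies
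\begin{equation}
\E L(\hat f)-\E\min_{\cF}\hat L\le\gamma_b+\sqrt{\frac d{2m}}+(b+1)2^{-t}.
\end{equation}
If the score takes at most $b$ nonzero values, the term $\gamma_b$ can be omitted.
\end{theorem}

In the two lower bounds, $R$ takes values $0<r_1<\dots<r_k\le1$ with probabilities $w_1,\dots,w_k$, and the tasks have scores in $\{0,r_1,\dots,r_k\}$. The first uses a small, explicit task.

\begin{theorem}\label{thm:explicit}
Let $b=1$ and $d=(2n+2)k\lambda$ for integers $n,\lambda\ge1$. There are a task and a law on erasure patterns such that, for all $s$ and $m$,
\begin{equation}
\Delta_m\ge\Gamma_1(R)-k^2n2^{s-\lambda}-m2^{-n}.
\end{equation}
Inputs have at most $d$ bits, answers have at most $2d$ bits, and the loss is computable in polynomial time.
\end{theorem}

The second covers any number of blocks and the whole subexponential range, at the price of a very large task.

\begin{theorem}\label{thm:general}
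Fix $b$ and $R$, and let $d\to\infty$ with $M=2^{o(d)}$ and $s=o(d)$. There are tasks, and laws on binary linear channels $v=Hu$, for which $\Delta_M\ge\Gamma_b(R)-o(1)$.
\end{theorem}

\begin{remark}
Both lower bounds hold with unlimited data and with training realizations drawn from the true law. In this sense they confirm the inevitable gap anticipated in \cite{hyz}. No regularizer can recover the best training performance, because no transmitter attains it in deployment.
\end{remark}

\begin{remark}
Theorem~\ref{thm:explicit} applies to a real diagonal fading layer of the form used in \cite{hyz}, with inputs $\pm1$, correlated gains in $\{0,1\}$, and Gaussian noise of variance at most $1/(16\ln d)$. Noise cannot lower $\min L$. The reference receiver rounds each coordinate to $\{0,\pm1\}$, which recovers both the pattern and the surviving bits with probability at least $1-2/d$. The bound therefore loses at most $2/d$, and it holds without channel state information at the receiver.
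\end{remark}

Theorems~\ref{thm:upper} and~\ref{thm:explicit} separate two quality levels from three.

\begin{corollary}\label{cor}
Let $b=1$ and $3\log d\le s=O(\log d)$, and fix $0<\epsilon<1/4$. The number of realizations needed to guarantee excess risk $\epsilon$ is $\Theta(d)$ for losses in $\{0,1\}$. For losses in $\{0,\frac12,1\}$ it is $2^{\Omega(d/\log d)}$, even for erasure channels and tasks with $O(d)$-bit inputs and answers.
\end{corollary}

\section{Layered Training Algorithm}\label{sec:alg}
Draw the targets as in Lemma~\ref{lem:stair}. If the score has at most $b$ nonzero values, use those values instead. Each target receives one block and an equal share of the header. We describe the layer for a target $\rho$, and say that $a$ \emph{covers} $x$ if $r(x,a)\ge\rho$.

\emph{Source code.} Choose answers $a_1,a_2,\dots$ greedily, each covering the largest possible mass $p_j$ of inputs not yet covered. Stop when this mass is zero. The $p_j$ are nonincreasing. Let $j(x)$ be the first index that covers $x$. For $c=0,\dots,d+t$, define the \emph{class}
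\[
I_c=\{j:2^{-c-1}<p_j\le2^{-c}\},
\]
and let $\cX_c=\{x:j(x)\in I_c\}$. Empty classes are discarded, and $\cX_*$ denotes the remaining inputs. With $\pi_c=\Pr[X\in\cX_c]$ and $\beta_c=2^{-c}/\pi_c$, we have
\begin{equation}\label{eq:class}
|I_c|\,\beta_c\le2 .
\end{equation}
This step does not use the channel realizations.

\emph{Input distribution.} For a law $P$ on $\{0,1\}^d$, let
\begin{equation}\label{eq:primal}
\Phi_c(P,h)=\max_\phi\sum_{u,v}P(u)W_h(v|u)\phi(u,v),
\end{equation}
where $0\le\phi\le1$ and $\sum_uP(u)\phi(u,v)\le\beta_c$ for every $v$. Linear programming duality gives
\begin{equation}\label{eq:dual}
\Phi_c(P,h)=\min_{z\ge0}\Big(\beta_c\sum_vz_v+\sum_uP(u)g_{z,h}(u)\Big),
\end{equation}
where $g_{z,h}(u)=\sum_v(W_h(v|u)-z_v)_+\in[0,1]$. Hence $\Phi_c$ is concave in $P$, and $g_{z,h}$ is a supergradient when $z$ is optimal.

Start from the uniform law $P_c^1$. At step $i$, let $z$ be optimal for $(P_c^i,h_i)$ and set
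\[
P_c^{i+1}(u)\propto P_c^i(u)\,e^{\eta g_{z,h_i}(u)},\qquad\eta=\sqrt{8d\ln2/m}.
\]
Let $\bar P_c$ be the average of $P_c^1,\dots,P_c^m$. As in PAC-Bayesian training, this update is regularized by relative entropy. Here the prior is on channel inputs and not on weights, so the penalty is at most $d$ bits.

\emph{Channel code.} Independently for each $j\in I_c$, draw a codeword $u_j\sim\bar P_c$ and a uniform tag of $t+1$ bits. On input $x\in\cX_c$, send $u_{j(x)}$ and put $c$ and the tag in the header. On input $x\in\cX_*$, mark the layer as unused. The receiver accepts each $j\in I_c$ whose tag matches with probability $\phi(u_j,v)$, where $\phi$ is optimal for $(\bar P_c,h)$. It outputs an accepted answer from the highest layer that has one, and any answer if no layer does.

\section{Numerical Illustration}
Table~\ref{tab} lists the limit in Theorem~\ref{thm:main}. Since $N(b)\sim2b$, additional bandwidth reduces the degradation only at the rate $1/(2b)$.

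\begin{table}[htbp]
\centering
\caption{Minimax Degradation with $b$ Blocks}\label{tab}
\begin{tabular}{lccc}
\toprule
$b$ & 1 & 2 & 3\\
\midrule
$N(b)$ & $e$ & $e^2-e$ & $e^3-2e^2+e/2$\\
$\gamma_b$ & 0.368 & 0.214 & 0.150\\
\bottomrule
\end{tabular}
\end{table}

The separation is visible at finite lengths. Take one block of $d=15756$ bits and a header of 22 bits. By Theorem~\ref{thm:upper} with $t=7$, a sample of $10^8$ realizations gives excess risk below $0.025$ for every pass/fail task on every channel. Now apply Theorem~\ref{thm:explicit} with $n=100$, $\lambda=39$ and $R$ uniform on $\{\frac12,1\}$, followed by Lemma~\ref{lem:table} of Appendix~\ref{app:main} with $M=2^{90}$. On the resulting task, every algorithm given $2^{80}$ realizations has excess risk above $0.24$ under some erasure law.

\section{Conclusion}
We determined the worst-case cost of training an edge inference system on sampled channels. It stays at $1/N(b)$ from superlinear to subexponential sample sizes, and layered separation attains it. The results are statistical: the algorithm can take exponential time, and it uses the data distribution, receiver state information and a short header. The hard tasks are constructed for the purpose. Whether squared error or cross-entropy can be equally hard remains open, as does the exact minimax value without a header.

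\appendices

\section{Proof of Lemma~\ref{lem:stair}}
Write $\gamma=\gamma_b$. On $[0,\infty)$ the function $N$ is continuous and strictly increasing, with $N(0)=1$. Away from the integers, $N'(x)=N(x)-N(x-1)$.

The first claim is trivial for $r<\gamma$. Otherwise $r=\gamma N(x)$ with $x\in[0,b]$. The largest point of $\xi+\mathbb Z$ not exceeding $x$ is uniform on $(x-1,x]$. By \eqref{eq:renewal},
\begin{equation}\label{eq:equalize}
\E_\xi\lfloor r\rfloor_\rho=\gamma\int_{x-1}^xN(y)\,dy=r-\gamma .
\end{equation}
In particular, $\Gamma_b(R)\le\gamma$ for every $R$.

For the reverse inequality, define $R\in[\gamma,1]$ by
\[
\Pr[R\ge\gamma N(x)]=\gamma N(b-x),\qquad 0\le x\le b .
\]
Targets below $\gamma$ may be raised to $\gamma$. So write $\rho_l=\gamma N(x_l)$ with $x_0<0\le x_1\le\dots\le x_b\le b$. By \eqref{eq:stair}, $\E\lfloor R\rfloor_\rho=\gamma^2\sum_lA(x_{l-1},x_l)$, where
\[
A(y,x)=(N(x)-N(y))N(b-x).
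\]
We show that every sequence $x_l=\xi+l-1$ maximizes this sum.

Let $\Psi(y)=\int_{[0,y]}N(b-1-z)\,dN(z)$, where $dN$ has a unit atom at zero. Then $\Psi$ is nondecreasing, vanishes for $y<0$, and is constant for $y\ge b-1$. For fixed $x\in[0,b]$,
\begin{multline*}
A(y,x)+\Psi(y)=N(x)N(b-x)\\
+\int_{[0,y]}\big(N(b-1-z)-N(b-x)\big)\,dN(z).
\end{multline*}
The integrand is nonnegative for $z\le x-1$ and nonpositive afterwards. The maximum over $y$ is therefore
\[
\Theta(x)=A(x-1,x)+\Psi(x-1).
\]
Both $\Theta$ and $\Psi$ are continuous on $[0,b]$, since the two jumps in $\Theta$ at $x=1$ cancel. Away from the integers,
\begin{align*}
\Theta'(x)&=N'(x)\big(N(b-x)-N'(b-x)\big)\\
&=N'(x)N(b-1-x)=\Psi'(x).
\end{align*}
Thus $\Theta=\Psi+C$ on $[0,b]$ for a constant $C$. It follows that $A(y,x)\le C+\Psi(x)-\Psi(y)$, with equality at $y=x-1$. Telescoping gives $\sum_lA(x_{l-1},x_l)\le bC+\Psi(b)$, with equality for $x_l=\xi+l-1$ and every $\xi\in[0,1)$.

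Averaging over $\xi$ and using \eqref{eq:equalize}, we obtain $G_b(R)=\E R-\gamma$. Finally, round $R$ down to a grid of mesh $\delta<\gamma$. This lowers $\E R$ by at most $\delta$ and does not raise $G_b(R)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
Fix a target $\rho$. When the greedy procedure reaches the first index of $I_c$, all of $\cX_c$ is still uncovered. Hence no answer covers mass more than $2^{-c}$ in $\cX_c$. For the same reason, no answer covers mass more than $2^{-d-t-1}$ in $\cX_*$.

\emph{The reference.} Take $f\in\cF$ with receiver $a(h,v)$. Let $P_c^f$ be the law of $f(X)$ given $X\in\cX_c$, which does not depend on $h$. By the covering bound, the test
\[
\phi(u,v)=\Pr[a(h,v)\text{ covers }X\mid f(X)=u,\ X\in\cX_c]
\]
is feasible in \eqref{eq:primal} for $P_c^f$. Given $X\in\cX_c$, the target is therefore met with probability at most $\Phi_c(P_c^f,h)$. The inputs in $\cX_*$ contribute at most
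\[
2^{-d-t-1}\sum_v\max_uW_h(v|u)\le2^{-t}.
\]
Let $R$ be the score of a minimizer of $\hat L$ over $\cF$, run on a uniformly chosen training state. Averaging also over the training sample, we have $\E R=1-\E\min_{\cF}\hat L$ and
\begin{equation}\label{eq:ref}
\Pr[R\ge\rho]\le\sum_c\pi_c\,\E\max_P\frac1m\sum_{i=1}^m\Phi_c(P,h_i)+2^{-t}.
\end{equation}

\emph{Learning.} For any $m$ gain vectors with entries in $[0,1]$, exponential weights on $2^d$ experts with the stated $\eta$ has regret at most $\sqrt{md\ln2/2}$ \cite[Thm.~2.2]{cbl}. The gains are supergradients, so for every sample
\[
\max_P\sum_i\Phi_c(P,h_i)\le\sum_i\Phi_c(P_c^i,h_i)+\sqrt{md/2}.
\]
Each $P_c^i$ is independent of $h_i$. For a fresh state $h$, concavity and \eqref{eq:ref} then give
\begin{equation}\label{eq:learn}
\sum_c\pi_c\,\E\Phi_c(\bar P_c,h)\ge\Pr[R\ge\rho]-\sqrt{\frac d{2m}}-2^{-t}.
\end{equation}

\emph{Decoding.} The left side of \eqref{eq:learn} is the probability that the layer accepts the transmitted index. Any other index in the class has a codeword independent of the output and an independent tag. It is accepted with probability at most $\beta_c2^{-t-1}$. By \eqref{eq:class}, the layer accepts a wrong index with probability at most $2^{-t}$.

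Let $B_l$ indicate that layer $l$ accepts its transmitted index. If no layer accepts a wrong index, the score is at least
\[
\max_l\rho_lB_l\ge\sum_l(\rho_l-\rho_{l-1})B_l .
\]
The best receiver does at least as well. For fixed targets, \eqref{eq:stair} and \eqref{eq:learn} yield
\[
1-\E L(\hat f)\ge\E\lfloor R\rfloor_\rho-\sqrt{\frac d{2m}}-(b+1)2^{-t}.
\]
Lemma~\ref{lem:stair} gives the first claim. If every nonzero score is a target, then $\lfloor R\rfloor_\rho=R$, which gives the second. \qed

\section{Proof of Theorem~\ref{thm:explicit}}
Let $q=2^{k\lambda}$, represent elements of $\F_q$ by $k\lambda$ bits, and fix distinct $\alpha_1,\dots,\alpha_k\in\F_q$.

\emph{Task.} The input $(x_0,x_1,\dots,x_n,y,y')$ is uniform on $\F_q^{n+3}$. An answer of \emph{grade} $i$ consists of vectors $J\in\{0,1\}^n$ and $c\in\F_q^n$, a polynomial $Q(\theta)$ of degree at most $n$ whose coefficient of $\theta^n$ is $\alpha_i$, and a string $z$ of $(i-1)\lambda$ bits. It is \emph{correct} if $z$ is a prefix of $y'$ and
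\[
x_j=c_j+J_jx_0\ \ (1\le j\le n),\qquad y=Q(x_0).
\]
A correct answer scores $r_i$ and an incorrect one scores zero. In words, the receiver must name a curve through the input. The claims about size and running time are immediate.

A fixed answer of grade $i$ is correct with probability $q^{-n-1}2^{-(i-1)\lambda}$. Two fixed answers of different grades are both correct with probability at most $nq^{-n-2}$, because $x_0$ must also be a root of the nonzero difference of their polynomials.

\emph{Channel.} The input consists of $2n+2$ field elements, written $(u_{j,0},u_{j,1})_{j\le n}$, $u$ and $u'$. State $(J,i)$ delivers $(u_{j,J_j})_{j\le n}$, the symbol $u$, and the first $(i-1)\lambda$ bits of $u'$. It erases everything else. Under $P_{ch}$, the vector $J$ is uniform and the \emph{level} $i$ is independent with law $w$.

\emph{Training risk.} For a map $\sigma:\{0,1\}^n\to\{1,\dots,k\}$, define
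\[
F_\sigma(x_0,\dots,x_n)=\sum_{J}\alpha_{\sigma(J)}\prod_{j:J_j=1}x_j\prod_{j:J_j=0}(x_0-x_j).
\]
This polynomial is homogeneous of degree $n$, and $F_\sigma(1,J)=\alpha_{\sigma(J)}$. Consider the transmitter
\[
u_{j,0}=x_j,\quad u_{j,1}=x_j-x_0,\quad u=y-F_\sigma(x),\quad u'=y'.
\]
In state $(J,\sigma(J))$ the receiver obtains $c_j=x_j-J_jx_0$ and forms
\[
Q(\theta)=u+F_\sigma(\theta,c+\theta J).
\]
Then $Q(x_0)=y$, and the coefficient of $\theta^n$ is $F_\sigma(1,J)=\alpha_{\sigma(J)}$. With the received prefix of $y'$, this is a correct answer of grade $\sigma(J)$.

Let $\sigma(J)$ be the level of the first training state with vector $J$, if there is one. Each training state repeats an earlier vector with probability at most $m2^{-n}$. Therefore
\begin{equation}\label{eq:train}
1-\E\min_{\cF}\hat L\ge\E R-m2^{-n}.
\end{equation}

\emph{Deployed risk.} Fix $f\in\cF_{1,s}$, a deterministic receiver and a vector $J$. Let $a_i$ be the answer in state $(J,i)$, viewed as a function of the input. The observation in that state takes at most $2^{s+(i-1)\lambda}q^{n+1}$ values. By a union bound over them, the probability that $a_i$ is correct and has grade above $i$ is at most $2^{s-\lambda}$.

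The observation in state $(J,k)$ determines all of $a_1,\dots,a_k$, and it takes at most $2^{s-\lambda}q^{n+2}$ values. For each pair $i\ne i'$, the probability that $a_i$ and $a_{i'}$ are correct and have different grades is thus at most $n2^{s-\lambda}$.

Outside a set of inputs of probability at most $k^2n2^{s-\lambda}$, the correct answers among $a_1,\dots,a_k$ therefore share one grade $i^*$ and occur only at levels $i\ge i^*$. For such an input, the score averaged over the level is at most $r_{i^*}\Pr[R\ge r_{i^*}]\le G_1(R)$. Hence
\[
1-L(f)\le G_1(R)+k^2n2^{s-\lambda}.
\]
Together with \eqref{eq:train}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:general}}
Put $\kappa=2b(b+2)$ and $n_i=\kappa^{i-1}\lfloor d/\kappa^k\rfloor$ for $1\le i\le k$. To draw a state, choose a level $i\sim w$ and then a uniform matrix $H\in\F_2^{n_i\times d}$. It has full row rank with probability $1-o(1)$.

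The input $X$ has an independent uniform component $X_S\in\F_2^d$ for every $M$-tuple $S$ of states. An answer of grade $j$ is a triple $(S,H',z)$, where $H'$ is an entry of $S$ with $n_j$ linearly independent rows and $z\in\F_2^{n_j}$. It is correct if $H'X_S=z$, which has probability $2^{-n_j}$. It scores $r_j$ if correct and zero otherwise. When the training sample is $S$, the transmitter can send $X_S$ uncoded. Thus
\[
1-\E\min_{\cF}\hat L\ge\E R-o(1).
\]

It remains to show that $1-L(f)\le G_b(R)+o(1)$, uniformly over $f\in\cF_{b,s}$. The message $\Omega=f(X)$ consists of a header and a matrix $U\in\F_2^{d\times b}$. The receiver, which we take to be deterministic, sees the header, $H$ and $HU$.

\emph{Step 1: each message supports few answers.} Let $\epsilon=d^{-1/2}$. Call $\omega$ typical if $\Pr[\Omega=\omega]\ge\epsilon2^{-bd-s}$. For typical $\omega$, let $\Lambda(\omega)$ be the set of answers that are correct with probability at least $\epsilon$ given $\Omega=\omega$. For other $\omega$, let $\Lambda(\omega)$ be empty. Since $H$ is independent of $X$, the receiver outputs a correct answer outside $\Lambda(\Omega)$ with probability at most $2\epsilon$.

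For typical $\omega$, independence of the components gives
\[
\sum_SD(P_{X_S|\omega}\|P_{X_S})\le D(P_{X|\omega}\|P_X)=O(d),
\]
because the last divergence equals $-\log\Pr[\Omega=\omega]$. By data processing, each $S$ that occurs in $\Lambda(\omega)$ contributes at least $\epsilon n_1-1$, which exceeds one for large $d$. Each pair $(S,H')$ occurs with at most $1/\epsilon$ values of $z$. Hence
\[
|\Lambda(\omega)|\le K,\qquad K=O(dM/\epsilon)=2^{o(d)}.
\]

\emph{Step 2: each message selects at most $b$ grades.} Put $\tau_0=0$ and $\tau_j=(b+2)n_j$. For a value $u$ of $U$, let $E_0(u)=\{0\}$, and for $j\ge1$ let
\[
E_j(u)=\operatorname{span}\{\chi\in\F_2^b:\Pr[U\chi=u\chi]\ge2^{-\tau_j}\}.
\]
These subspaces of $\F_2^b$ increase with $j$. Let $j_i(u)$ be the least $j$ with $E_j(u)=E_i(u)$. Then $j_i(u)\le i$. The chain grows at most $b$ times, so $j_1(u),\dots,j_k(u)$ take at most $b$ nonzero values. With $r_0=0$, it follows that
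\begin{equation}\label{eq:jumps}
\sum_iw_i\,r_{j_i(u)}\le G_b(R).
\end{equation}

\emph{Step 3: higher grades cannot be decoded.} Fix a level $i$ and $0\le j\le i$. We show that, with probability $1-o(1)$, it does not happen that $j_i(U)=j$ while the answer is correct and has grade above $j$. By \eqref{eq:jumps}, this completes the proof.

Suppose first that $j=i$. Given $H$, the observation has $bn_i+s$ bits. A union bound gives probability at most $2^{bn_i+s-n_{i+1}}=o(1)$ if $i<k$, and there is no higher grade if $i=k$.

Now let $j<i$. By Step 1, we may restrict attention to answers in $\Lambda(\Omega)$. Partition the messages with $j_i(u)=j$ into groups, according to the header, the subspace $E=E_j(u)=E_i(u)$, and the restriction of $\chi\mapsto u\chi$ to $E$. A group is determined by its header and at most $b$ pairs $(\chi,y)$ with $\Pr[U\chi=y]\ge2^{-\tau_j}$. The number of groups is therefore at most
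\begin{equation}\label{eq:groups}
2^s(1+2^{b+\tau_j})^b\le2^{n_{j+1}/2+o(d)}.
\end{equation}

Fix a group. For each $H$, its outputs $Hu$ lie in an affine space of size $Z=2^{n_i(b-\dim E)}$. Sums over $v$ below run over this space. For an answer $a$ of grade above $j$, let $C_a$ be the set of messages $\omega$ in the group with $a\in\Lambda(\omega)$. Put
\[
p_a=\Pr[\Omega\in C_a],\quad\nu_a(H,v)=\Pr[\Omega\in C_a,HU=v\mid H].
\]
The definition of $\Lambda$ gives $p_a\le2^{-n_{j+1}}/\epsilon$ and $\sum_ap_a\le K$.

For $u$ and $u'$ in the group, $u-u'$ vanishes on $E$. So $\Pr_H[Hu=Hu']=1/Z$ unless $u'\chi=u\chi$ for some $\chi\notin E$. Since $E=E_i(u)$, the exceptional $u'$ have total probability at most $2^{b-\tau_i}$ for each $u$. Expanding the square gives
\[
\E_H\sum_v\big(\nu_a(H,v)-p_a/Z\big)^2\le p_a2^{b-\tau_i}.
\]
Within the group, the answer is a function of $(H,v)$. By the Cauchy--Schwarz inequality, the group contributes at most
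\begin{align*}
\E_H\sum_v\max_a\nu_a(H,v)&\le\max_ap_a+\sqrt{ZK2^{b-\tau_i}}\\
&\le2^{-n_{j+1}+o(d)},
\end{align*}
where we used $Z\le2^{bn_i}$ and $n_i\ge n_{j+1}$. Multiplying by \eqref{eq:groups} gives $o(1)$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}
The following standard argument turns a training gap into a lower bound for all algorithms.

\begin{lemma}\label{lem:table}
Let $\Delta_M$ be computed for a task and a state law $\mu$. Every algorithm that uses $m$ realizations has excess risk at least $\Delta_M-m/M$ on that task, under some law on the same states.
\end{lemma}

\begin{proof}
Draw a table of $M$ independent states from $\mu$, and let $P_{ch}$ choose a uniform entry. Averaged over the table, the best reference risk is the expected minimal training risk for $M$ samples from $\mu$. With probability at least $1-m/M$, the test entry was not drawn in training. Its state then has law $\mu$ and is independent of $\hat f$. So the learner's average risk is at least $\min_{\cF_{b,s}}L-m/M$, with $L$ computed under $\mu$. Some table attains at least the average excess risk.
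\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} with $t=\lceil\log d\rceil$ gives $\limsup\mathcal D_{b,s}\le\gamma_b$. Theorem~\ref{thm:general} and Lemma~\ref{lem:table} with $M=dm$ give $\liminf\mathcal E_{b,s}\ge\Gamma_b(R)$ for every positive $R$ with finitely many values. Lemma~\ref{lem:stair} and $\mathcal E_{b,s}\le\mathcal D_{b,s}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For losses in $\{0,1\}$, Theorem~\ref{thm:upper} shows that $O(d)$ realizations suffice. For the converse, let the task be to reproduce a uniform string of $\lfloor d/2\rfloor$ bits. The channel input holds a payload of that length and $n=\lfloor d/6\rfloor$ keys of three bits each. State $(j,y)$ delivers the payload if key $j$ equals $y$, and an erasure otherwise. Under the uniform state law, every transmitter scores at most $1/8+2^{s-\lfloor d/2\rfloor}$. On $M=\lfloor n/8\rfloor$ training states, setting each key to its first observed value gives expected score at least $7/8$. By Lemma~\ref{lem:table}, the excess risk is at least $1/2-o(1)$ when $m\le M/4$.

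For three loss values, let $R$ be uniform on $\{\frac12,1\}$, so that $\Gamma_1(R)=\frac34-\frac12=\frac14$. Fix $0<\delta<(\frac14-\epsilon)/3$ and put $\lambda=s+\lceil\log(4d/\delta)\rceil$. Take the largest $n$ with $(4n+4)\lambda\le d$, and let the channel erase any unused bits. Then $n=\Omega(d/\log d)$. Theorem~\ref{thm:explicit} and Lemma~\ref{lem:table} with $M=\lfloor\delta2^n\rfloor$ give excess risk at least $\frac14-3\delta>\epsilon$ whenever $m\le\delta M$.
\end{proof}

\end{document}
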